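# A short proof of fourth-order convergence for a two-parameter family of methods for nonlinear equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Ahmad's theorem that a two-parameter family of Newton-type methods converges locally to a simple root with order at least four. Rolle's theorem factors the error of the first substep exactly, and the mean value theorem handles the second. The proof covers all real values of the parameters, requires three continuous derivatives near the root, and gives the asymptotic error constant as a product. It needs no computer algebra and no earlier convergence theorem.

**Keywords**— *Simple roots, Order of convergence, Error equation, Rolle's theorem*

## 1. INTRODUCTION

Let $\alpha$ be a simple root of a smooth real function $f$, so that $f(\alpha)=0$ and $f'(\alpha)\neq0$. When started near $\alpha$, Newton's iteration

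$$x_{n+1}=x_n-u_n,\qquad u_n=\frac{f(x_n)}{f'(x_n)}, \tag{1}$$

converges at least quadratically. Kou, Li and Wang [5] reached order three with one more value of $f$, by moving from $x_n$ to

$$z_n=x_n-\frac{f(x_n+u_n)-f(x_n)}{f'(x_n)}. \tag{2}$$

Following a construction of Chun [2], Ahmad [1] appended to (2) a Newton-like substep with two parameters and showed that the resulting family has order four for sufficiently smooth $f$. That proof is a Maple computation. It expands $f$ about $\alpha$ through degree four, divides series repeatedly, and composes $f$ with three of the resulting series.

The shortest route we know from earlier work combines the third-order theorem of [5] with a principle of Traub [8]: a further Newton step with the old derivative raises the order by one. A refinement of that principle is given by Grau-Sánchez and Díaz-Barrero [4]. This route leaves the main work in the error equation of (2), whose customary derivation again divides one Taylor series by another and substitutes the quotient into $f$.

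In this paper, we replace that derivation by the exact identity

$$z_n-\alpha=(e_n+u_n)\,(p^2e_n^2-r\,u_n^2),\qquad e_n=x_n-\alpha,$$

where $p$ and $r$ are values of $f''/2$ and $f'''/6$ at nearby points, divided by $f'(x_n)$. It follows from Rolle's theorem and a difference of two squares, and it displays both the order and the error constant of (2).

The tools are classical. Interpolating with the root itself as a node is the device behind the error formula for the secant method; see Sidi [7]. Exact remainders are also used for other iterations by Kung and Traub [6] and by Cima, Gasull, Mañosa and Mañosas [3]. Our treatment of the second substep follows Traub's idea and is written out in full. Our contribution is the factorization for (2), which we have not found in the literature, and the resulting proof.

## 2. ITERATIVE METHODS

Fix real parameters $a$ and $b$, and put $A=x_n-u_n$. With $z_n$ given by (2), the family (15)–(16) of [1] is

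$$x_{n+1}=z_n-\frac{f(z_n)}{(\beta_1+\beta_2)/f'(x_n)}, \tag{3}$$

where, after collecting terms,

$$\beta_1=f'(x_n)^2+(6ax_n+2b)\bigl(f(x_n)-f(A)\bigr),\qquad 
\beta_2=\frac{3a\bigl(f(x_n)-f(A)\bigr)^2}{f'(x_n)}.$$

We drop the index $n$ and write $x_+$ for the next iterate. One iteration then reads

$$u=\frac{f(x)}{f'(x)},\qquad z=x+u-\frac{f(x+u)}{f'(x)},\qquad x_+=z-\frac{f(z)}{D}, \tag{4}$$

where

$$D=f'(x)+(6ax+2b)\,w+3a\,w^2,\qquad w=\frac{f(x)-f(x-u)}{f'(x)}. \tag{5}$$

The particular methods (17), (18) and (19) of [1] correspond to $(a,b)=(0,0)$, $(0,1)$ and $(1,0)$.

## 3. CONVERGENCE ANALYSIS

We now prove the theorem of [1], together with its error equation. Set

$$c_2=\frac{f''(\alpha)}{2f'(\alpha)},\qquad c_3=\frac{f'''(\alpha)}{6f'(\alpha)},\qquad 
\lambda=\frac{f''(\alpha)+6a\alpha+2b}{f'(\alpha)}.$$

**Theorem 1:** *Let $I$ be an open interval, let $f:I\to\mathbb R$ be of class $C^3$ near a simple root $\alpha\in I$, and let $a,b\in\mathbb R$. For every $x_0$ close enough to $\alpha$, the iterates (2)–(3) are well defined and converge to $\alpha$. Their errors $e_n=x_n-\alpha$ satisfy*

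$$e_{n+1}=Ke_n^4+o(e_n^4),\qquad K=2\,(c_2^2-c_3)\,\lambda. \tag{6}$$

*Thus the order is at least four, and it is exactly four when $K\ne0$ and $x_0\neq\alpha$. If $f$ is of class $C^4$ near $\alpha$, the remainder in (6) is $O(e_n^5)$.*

**Proof:** If $x=\alpha$, then $D=f'(\alpha)$ and $x_+=\alpha$. So let $e=x-\alpha$ be small and nonzero; in particular $f'(x)\neq0$. All estimates refer to $e\to0$.

*First substep.* Taylor's theorem gives $0=f(x)-ef'(x)+\tfrac12e^2f''(\xi)$ for some $\xi$ between $\alpha$ and $x$. That is,

$$e-u=pe^2,\qquad p=\frac{f''(\xi)}{2f'(x)}=c_2+O(e). \tag{7}$$

Hence $u=e+O(e^2)$, and $0$ lies strictly between $-e$ and $u$. We may therefore choose the number $r$ so that

$$h(t)=\frac{f(x+t)}{f'(x)}-u-t-pt^2-rt^2(t+e)$$

vanishes at $t=u$. We also have $h(0)=h'(0)=0$, and $h(-e)=0$ by (7). These are four zeros counted with multiplicity, so by Rolle's theorem $h'''$ vanishes between $-e$ and $u$. Thus

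$$r=\frac{f'''(\eta)}{6f'(x)}\quad\text{for some }\eta=\alpha+O(e), \tag{8}$$

and in particular $r$ is bounded. Using $h(u)=0$ in (4), and then $e-u=pe^2$ twice, we get

$$\begin{aligned}
z-\alpha&=e-u-pu^2-ru^2(e+u)\\
&=p(e^2-u^2)-ru^2(e+u)\\
&=(e+u)(p^2e^2-ru^2).
\end{aligned} \tag{9}$$

By (7), this equals $2(c_2^2-r)e^3+O(e^4)$.

*Second substep.* By the mean value theorem, $w=u\,(1+O(e))=e+O(e^2)$. Since $f'(x)=f'(\alpha)+f''(\alpha)e+O(e^2)$, equation (5) gives

$$D=f'(\alpha)\bigl(1+\lambda e+O(e^2)\bigr)\neq0.$$

The mean value theorem also gives $f(z)=f'(\zeta)(z-\alpha)$ with $\zeta$ between $\alpha$ and $z$, and $f'(\zeta)=f'(\alpha)+O(e^3)$ by (9). Therefore

$$x_+-\alpha=(z-\alpha)\,\frac{D-f'(\zeta)}{D}
=(z-\alpha)\bigl(\lambda e+O(e^2)\bigr)
=2(c_2^2-r)\lambda e^4+O(e^5). \tag{10}$$

By (8), $r=c_3+o(1)$, and $r=c_3+O(e)$ if $f$ is of class $C^4$. This gives both forms of the error equation.

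Finally, by (10) there is a $\delta>0$ such that, whenever $|x-\alpha|\le\delta$, the step is defined and $|x_+-\alpha|\le\frac12|x-\alpha|$. By induction, if $|x_0-\alpha|\le\delta$, all iterates are defined and converge to $\alpha$. ∎

**Remark 1:** In terms of the derivatives at $\alpha$,

$$K=\left(\frac{(f'')^2}{2(f')^2}-\frac{f'''}{3f'}\right)\frac{f''+6a\alpha+2b}{f'}.$$

Multiplying out gives the six terms in the final Maple output of [1], where the root is called $a$ and the parameters are called $c_1,c_2$. So Theorem 1 recovers the whole error equation of [1].

**Remark 2:** We have used $A=x_n-u_n$, as do the statement and the proof in [1]. The derivation there takes $D=g'(z_n)$, where $g(t)=at^3+bt^2+ct+d$ and $g'(x_n)=f'(x_n)$, and this actually leads to $A=x_n+u_n$. Our proof covers that version too. The only change is that $w=-e+O(e^2)$, so $\lambda$ becomes $(f''(\alpha)-6a\alpha-2b)/f'(\alpha)$.

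## 4. NUMERICAL EXAMPLES

Take $f(x)=x+kx^2$ and $\alpha=0$. Then $K=4k^2(k+b)$, which is nonzero for $k\ne0,-b$. Hence no choice of the parameters gives an order higher than four for all smooth $f$.

For $k=1$ we have $p=1/(1+2x)$ and $r=0$, so that

$$z=\frac{x^3(2+3x)}{(1+2x)^3},\qquad x_+=z\,\frac{D-1-z}{D}.$$

Table 1 evaluates these formulas for the three particular methods of [1]. It is an illustration only and plays no part in the proof.

**Table 1: The ratio $e_1/e_0^4$ for $f(x)=x+x^2$, to two decimals**

| $(a,b)$ | $x_0=0.1$ | $x_0=0.01$ | $x_0=0.001$ | $K$ |
|---|---|---|---|---|
| $(0,0)$ | 2.20 | 3.75 | 3.97 | 4 |
| $(0,1)$ | 3.58 | 7.29 | 7.92 | 8 |
| $(1,0)$ | 2.83 | 3.91 | 3.99 | 4 |

## 5. CONCLUSION

For $f$ of class $C^3$ near a simple root, every member of Ahmad's family converges locally with order at least four and error constant $2(c_2^2-c_3)\lambda$. The identity (9) supplies three powers of the error, and the mean value theorem supplies the fourth. Together they replace the series divisions and compositions of the original proof.
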